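# The Hinge Loss Is the Exact Limit of Structured Learning with an Inference Oracle

Claude

*Autonomous unpublished manuscript*

**Abstract.** A structured SVM minimizes a convex bound on the cost and reaches the output space through an inference oracle. We show that, in the worst case, no efficient learner with this access has a better guarantee. Fix a finite set of cost values and a finitely supported distribution that bounds the margins of some weight vector from below. The least risk that polynomially many oracle calls can guarantee is then exactly the value of the best rescaled hinge loss. Improving on it by any constant takes $\exp(s^{\Omega(1)})$ calls on problems of size $s$, even with unlimited computation. This determines all monotone margin losses with which an efficient oracle learner can compete. The limit disappears when the decoder is an explicit dynamic program. For 0-1 cost and margins bounded below by a constant, a polynomial-time learner then comes within any fixed $\epsilon$ of the best margin error.

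## 1 Introduction

In structured prediction, a learner must choose among exponentially many outputs, such as label sequences or parse trees, and it pays a cost that depends on how wrong the choice is. The Support Vector Machines of Tsochantaridis et al. (2005) and Altun et al. (2007) make this feasible by two decisions. They replace the cost by a convex upper bound, obtained by rescaling either the slack or, following Taskar et al. (2003), the margin. They also confine all dependence on the output space to a feature map, a cost function and a maximization routine, so that one algorithm serves every application.

The convex bound can be very loose. This has motivated tighter, non-convex objectives, including the ramp loss (Chapelle et al., 2008) and direct cost minimization (McAllester et al., 2010). Their training methods use the same kind of maximization routine. It is natural to ask whether any such method can have a better guarantee than the SVM, and what the right way of putting the cost into the margin is.

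In this paper we answer both questions for learners that use the inference routine as an oracle. We describe the quality of the best weight vector by a distribution $\nu$ of its margins, with one margin for each cost value. For every finite set of costs and every finitely supported $\nu$, the least worst-case risk achievable with polynomially many calls is exactly
$$H(\nu)=\min_{a\ge0}\ \mathbb E_{M\sim\nu}\max_{c}\,(c-a_cM_c)_+ .$$
This is a hinge loss with one slope for each cost value. The lower bound (Theorem 4) is unconditional. It allows arbitrary predictors, unlimited computation, loss-augmented inference and Gibbs sampling. It implies that an efficient oracle learner can compete with a monotone margin loss if and only if that loss lies above such a hinge (Corollary 8). Slack and margin rescaling are two of the minimal losses, and the ramp loss is excluded.

We then show that access to the inside of the decoder changes the answer. Suppose that the outputs are the derivations of an explicit dynamic program, the cost is 0-1, and the margins are bounded below by a constant. Then the margin error itself can be attained in polynomial time, up to any fixed $\epsilon$ (Theorem 9). For example, let a weight vector have margin at least $1$ on 99% of the examples and at least $-b$ on the rest. The best worst-case error of an efficient oracle learner is 11% for $b=10$, and 100% for $b=100$. With a dynamic program it is 1% in both cases.

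The closest earlier results concern binary classification, and bound the ratio between the error and the margin error. Ben-David et al. (2012) showed that the hinge loss is optimal within a factor of two among convex losses. Daniely et al. (2014) showed that efficient kernel methods improve its ratio by at most polylogarithmic factors. Conditional hardness results are known for proper learners (Diakonikolas et al., 2019) and for improper ones (Daniely, 2016). Choi et al. (2016) proved oracle lower bounds for finding the most violated slack-rescaled constraint, which do not restrict other ways of learning. To our knowledge, the exact limit over all oracle learners had not been determined.

## 2 A Framework for Learning with an Inference Oracle

Fix a finite set $\mathcal C\subset(0,\infty)$ of cost values. A *problem* consists of:

- an input set $\mathcal X$, a finite output set $\mathcal Y$, and nonempty sets $\mathcal Y(x)\subseteq\mathcal Y$ of admissible outputs;
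- a cost $\triangle:\mathcal Y\times\mathcal Y\to\mathcal C\cup\{0\}$ with $\triangle(y,y)=0$;
- a joint feature map $\Psi(x,y)\in\mathbb R^d$;
- a distribution $P$ over pairs $(x,y)$ with $y\in\mathcal Y(x)$.

It has *size $s$* if $d$, $\log|\mathcal Y|$ and all norms $\|\Psi(x,y)\|$ are at most $s$. The *score* of $y$ under $w$ is $\langle w,\Psi(x,y)\rangle$. For an example $(x,y)$ we write $\delta\Psi(y')=\Psi(x,y)-\Psi(x,y')$.

### 2.1 Learners

A learner knows $\mathcal X$, the sets $\mathcal Y(x)$, $\triangle$ and $s$. It receives the input of a test pair $(x,y)\sim P$ and adaptively makes calls of four kinds, on any inputs it likes.

1. An *example call* returns a fresh draw from $P$.
2. A *feature call* $(x,y)$ returns $\Psi(x,y)$.
3. An *inference call* $(x,w,y_0,c)$, with $y_0\in\mathcal Y(x)$ and $c\in\mathcal C\cup\{0\}$, returns a highest-scoring $y\in\mathcal Y(x)$ with $\triangle(y_0,y)=c$, or reports that there is none. The rule for ties is part of the problem.
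4. A *sampling call* $(x,w)$ returns $y\in\mathcal Y(x)$ with probability proportional to $\exp\langle w,\Psi(x,y)\rangle$.

It then outputs some $\hat y\in\mathcal Y(x)$. Its *risk* is $\mathbb E\,\triangle(y,\hat y)$. The learner may be randomized, and its computation between calls is unrestricted.

One inference call per cost value, with the associated feature calls, suffices to decode or to find the most violated constraint of either rescaling. The model therefore includes the cutting-plane algorithm of Altun et al. (2007), the perceptron of Collins (2002), and sample-based training of conditional random fields.

### 2.2 Margin profiles

The margin of $w$ on $(x,y)$ at cost $c\in\mathcal C$ is
$$m_c(x,y;w)=\min\{\langle w,\delta\Psi(y')\rangle:\ y'\in\mathcal Y(x),\ \triangle(y,y')=c\},$$
with $\min\emptyset=+\infty$. A *profile* is a finitely supported distribution $\nu$ on $\mathbb R^{\mathcal C}$. We say that $w$ *has profile $\nu$* if $(x,y)\sim P$ and $M\sim\nu$ can be coupled so that $m_c(x,y;w)\ge M_c$ for all $c$.

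Let $\mathcal P(\nu,s)$ be the class of problems of size $s$ in which some $w$ with $\|w\|\le s$ has profile $\nu$. Learners may depend on $\nu$. Throughout, $\mathcal C$, $\nu$ and $\epsilon$ are fixed while $s$ grows.

## 3 A General Maximum Margin Formulation

For slopes $a\in[0,\infty)^{\mathcal C}$ and $a_0=0$, define
$$\ell_a(w;x,y)=\max_{y'\in\mathcal Y(x)}\Big[\triangle(y,y')-a_{\triangle(y,y')}\langle w,\delta\Psi(y')\rangle\Big].$$
The choice $a_c=c$ is slack rescaling, and $a_c=1$ is margin rescaling. Intermediate scalings were considered by Choi (2018).

The loss $\ell_a$ is convex and nonnegative. It bounds the cost of any highest-scoring output, since such an output has $\langle w,\delta\Psi(y')\rangle\le0$. If $w$ has profile $\nu$, then $\mathbb E\,\ell_a(w)\le\mathbb E_\nu\max_c(c-a_cM_c)_+$. We define
$$H(\nu)=\min_{a\ge0}\ \mathbb E_{M\sim\nu}\max_{c\in\mathcal C}\,(c-a_cM_c)_+ . \tag{1}$$

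### 3.1 Optimizing the primal problem

The upper bound is the standard analysis of subgradient training (Zinkevich, 2003; Ratliff et al., 2007).

**Lemma 1** *Let $\|g_t\|\le G$, $w_1=0$ and $w_{t+1}=w_t+\alpha g_t$, where $\alpha=B/(G\sqrt T)$. Then every $w$ with $\|w\|\le B$ satisfies $\sum_{t\le T}\langle w-w_t,g_t\rangle\le BG\sqrt T$.*

**Proof** Sum the identities $2\alpha\langle w-w_t,g_t\rangle=\|w-w_t\|^2-\|w-w_{t+1}\|^2+\alpha^2\|g_t\|^2$. ∎

**Proposition 2** *For all $a\ge0$ and $\epsilon>0$ there is a learner with $O(s^4)$ calls whose risk, on every problem of size $s$, is at most $\min_{\|w\|\le s}\mathbb E\,\ell_a(w)+\epsilon$. In particular, risk $H(\nu)+\epsilon$ is achievable on $\mathcal P(\nu,s)$.*

**Proof** In round $t$, draw $(x_t,y_t)$ and find a maximizer $y'_t$ in the definition of $\ell_a(w_t;x_t,y_t)$. Update with $g_t=a_{\triangle(y_t,y'_t)}\delta\Psi(y'_t)$. For every $w$,
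$$\ell_a(w_t;x_t,y_t)\le\ell_a(w;x_t,y_t)+\langle w-w_t,g_t\rangle .$$
Predict with $w_t$ for a uniformly random $t\le T$. Since $w_t$ is independent of the $t$-th example, Lemma 1 bounds the risk by $\mathbb E\,\ell_a(w)+2s^2\max_ca_c/\sqrt T$. ∎

### 3.2 Dual problem

The dual of (1) tells an adversary which cost to attach to which examples.

**Proposition 3** *$H(\nu)$ is the maximum of $\sum_{M,c}c\,\pi(M,c)$ over all $\pi\ge0$ such that*
$$\sum_c\pi(M,c)\le\nu(M)\quad\text{for all }M,\qquad\sum_M\pi(M,c)M_c\le0\quad\text{for all }c. \tag{2}$$

**Proof** Problem (1) is the linear program of minimizing $\sum_M\nu(M)\xi_M$ subject to $\xi_M+a_cM_c\ge c$ and $\xi,a\ge0$. It is feasible and bounded, and its dual is the stated program. ∎

## 4 Optimality of the Hinge Loss

**Theorem 4** *For every finite $\mathcal C$, every profile $\nu$ and every $\epsilon>0$ there is $\kappa>0$ such that the following holds for all sufficiently large $s$. Every learner that makes at most $\exp(s^\kappa)$ calls has risk at least $H(\nu)-\epsilon$ on some problem in $\mathcal P(\nu,s)$.*

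Call a finitely supported distribution $\mu$ on $\mathbb R$ *unfavorable* if it has negative mean or is supported on $(-\infty,0]$. In view of (2), the main task is to show that an unfavorable margin distribution can make learning impossible. This must hold even when nearly all margins are positive.

We surround the correct outputs with decoys that outscore them in almost every direction. We then disable the few decoys that a secret weight vector would favor. The correct outputs are drawn independently of the secret, so the only trace of it is a gap among the decoys that the learner will not find. Hiding information behind such a wall is an idea from lower bounds in convex optimization (Nemirovski, 1994; Bubeck et al., 2019). The difficulty here is to prescribe the distribution of the margins at the same time.

### 4.1 Constructing the decoys

Let $Z_n$ be the sum of $n$ independent uniform signs, divided by $\sqrt n$. The following lemma is proved in Appendix A.

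**Lemma 5** *Let $\mu$ be finitely supported with negative mean. There are a polynomial $h$ and constants $\delta,C>0$ such that, for all large $n$, $h(Z_n)$ stochastically dominates $\mu$, $\mathbb E\,h(Z_n)\le-\delta$ and $\mathbb E\,h(Z_n)^2\le C^2$.*

We also use the hypercontractive tail bound (O'Donnell, 2014, Theorem 9.23). If $f\ne0$ is a function on $\{\pm1\}^n$ of degree at most $K$, and $t\ge(2e)^{K/2}$, then
$$\Pr\big[|f|\ge t\|f\|_2\big]\le\exp\!\Big(-\tfrac K{2e}\,t^{2/K}\Big). \tag{3}$$

**Lemma 6** *Let $\mu$ be unfavorable. There are constants $K\ge1$ and $\beta>0$ such that, for all large $n$, the following holds with $\tau=\exp(-\beta n^{1/(2K)})$. There are vectors $\chi(u),w_\theta\in\mathbb R^d$, indexed by $u,\theta\in\{\pm1\}^n$, and a finite set $V\subset\mathbb R^d$ with mean $v_0$. The dimension $d$, $\log|V|$ and the norms of all these vectors are $O(n^K)$. For uniform $u$ and $\theta$:*

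*(a) for every $\theta$, the variable $\langle w_\theta,\chi(u)\rangle$ stochastically dominates $\mu$, and $\langle w_\theta,v_0\rangle\le0$;*

*(b) for every $w\in\mathbb R^d$, $\ \Pr_u\big[\langle w,\chi(u)\rangle>\max_{v\in V}\langle w,v\rangle\big]\le\tau$;*

*(c) for every $v\in V$, $\ \Pr_\theta\big[\langle w_\theta,v\rangle>0\big]\le\tau$.*

**Proof** If $\mu$ has negative mean, take $h$ from Lemma 5. Otherwise take $h=0$. Let $K\ge1$ bound its degree, and expand
$$f(u)=h\Big(n^{-1/2}\sum_iu_i\Big)=\sum_{|S|\le K}\hat f(S)\,u_S,\qquad u_S=\prod_{i\in S}u_i .$$
Index the coordinates by the sets $S\subseteq[n]$ with $|S|\le K$, with $\emptyset$ first. Put
$$\chi(u)_S=u_S,\qquad (w_\theta)_S=\hat f(S)\,\theta_S .$$
Then $\|\chi(u)\|=\sqrt d$ and $\|w_\theta\|=\|f\|_2=O(1)$. Let $N$ be a $\frac12$-net of the unit sphere of $\mathbb R^{d-1}$, with $N=-N$ and $|N|\le2\cdot5^d$. Put
$$V=\{(1,\,n^{1/4}z):z\in N\},\qquad v_0=(1,0).$$

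For (a), note that $\langle w_\theta,\chi(u)\rangle=f(\theta\circ u)$, where $\circ$ is the coordinatewise product. This has the law of $h(Z_n)$. Also $\langle w_\theta,v_0\rangle=\hat f(\emptyset)\le0$.

For (b), write $w=(w_\emptyset,w')$. The event is empty if $w'=0$. Otherwise the net gives $\max_{v\in V}\langle w,v\rangle\ge w_\emptyset+\frac12n^{1/4}\|w'\|$. The function $u\mapsto\langle w,\chi(u)\rangle-w_\emptyset$ has degree at most $K$ and $L^2$ norm $\|w'\|$. Apply (3) with $t=\frac12n^{1/4}$.

Part (c) is trivial if $h=0$. Otherwise, $\hat f(S)$ depends only on $|S|$, and there are at least $n$ sets of each size $1,\dots,K$. Parseval's identity therefore gives $|\hat f(S)|\le C/\sqrt n$ for $S\ne\emptyset$. For $v=(1,n^{1/4}z)$,
$$\langle w_\theta,v\rangle=\hat f(\emptyset)+n^{1/4}\sum_{S\ne\emptyset}z_S\hat f(S)\,\theta_S .$$
The first term is at most $-\delta$. The second is a polynomial in $\theta$ of degree at most $K$, with $L^2$ norm at most $Cn^{-1/4}$. Apply (3) with $t=\delta n^{1/4}/C$. ∎

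### 4.2 Analysis

We first treat a single cost value.

**Proposition 7** *Let $\mu$ be unfavorable, and take $K$, $\tau$ and a large $n$ as in Lemma 6. There is a random problem with 0-1 cost, fixed input and output sets, and a fixed marginal on inputs, which always lies in $\mathcal P(\mu,O(n^K))$. On this random problem, every learner with $q$ calls is correct with probability at most $(4q+1)\tau$.*

**Proof** *The problem.* Let $L=\lceil1/\tau\rceil\ge2$. Draw $\theta,\rho_1,\dots,\rho_L$ independently and uniformly from $\{\pm1\}^n$. Put
$$\mathcal X=\{\pm1\}^n\times[L],\qquad\mathcal Y(x)=\mathcal Y=\{\pm1\}^n\sqcup(V\times[L]).$$
Inputs are uniform. The input $x=(x',i)$ belongs to *block* $i$, and its correct output is $y(x)=x'\circ\rho_i$. The outputs $(v,j)$ are *decoys*. Such a decoy is *disabled* if $\langle w_\theta,v\rangle>0$. Define
$$\Psi(x,y)=\begin{cases}\chi(y)&\text{if }y=y(x),\\ v&\text{if }y=(v,j)\text{ is not disabled},\\ v_0&\text{otherwise.}\end{cases}$$

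Every incorrect output has score at most $0$ under $w_\theta$. The margin at $x$ is therefore at least $\langle w_\theta,\chi(y(x))\rangle$. Since $y(x)$ is uniform, Lemma 6(a) shows that $w_\theta$ has profile $\mu$.

An inference call with $c=0$ returns $y_0$. With $c=1$ it maximizes over $\mathcal Y\setminus\{y_0\}$, and ties are resolved as follows. Let $v(w)$ be the first maximizer of $\langle w,\cdot\rangle$ over $V$ in a fixed order. Let $\bar y$ be the first decoy $(v(w),j)$ different from $y_0$. The call returns $\bar y$ if this is a maximizer, and otherwise the first maximizer in a fixed order.

*A reference system.* Condition on the test input $x^*$, on its block $i$, and on all $\rho_j$ with $j\ne i$. The reference system answers calls in the same way as the problem, with three changes:

- No decoy is disabled.
- For $x$ in block $i$, the output $y(x)$ has feature vector $v_0$.
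- An example call that falls in block $i$ returns a dummy symbol.

This system does not depend on $(\theta,\rho_i)$. The calls and the final answer of a learner run on it are therefore independent of $(\theta,\rho_i)$. For $x$ in block $i$, the output $y(x)$ is uniform on $\{\pm1\}^n$. In particular, the final answer of the reference run is correct with probability at most $2^{-n}\le\tau$.

*Comparing one call.* Fix a call. We claim that the total variation distance between its real and reference answers, averaged over $(\theta,\rho_i)$, is at most $4\tau$.

An example call falls in block $i$ with probability $1/L\le\tau$.

A feature call $(x,y)$ is affected only if $y$ is a disabled decoy, or if $x$ is in block $i$ and $y=y(x)$. Each event has probability at most $\tau$, the first by Lemma 6(c).

For an inference call with $c=1$, recall that $v_0$ is the mean of $V$. Hence, if $\bar y$ is not disabled, only $y(x)$ can have a larger score than $\bar y$. The two systems then agree, unless $x$ is in block $i$ and $\langle w,\chi(y(x))\rangle>\langle w,v(w)\rangle$. By Lemma 6(b) and (c), they differ with probability at most $2\tau$.

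For a sampling call, let $g$ and $g'$ be the unnormalized Gibbs weights in the reference and real systems, and let $Z=\sum_yg(y)$. The total variation distance is at most $\|g-g'\|_1/Z$. Put $g_0=e^{\langle w,v_0\rangle}$. There are two sources of change.

- Disabling a decoy $y$ changes its weight by at most $g(y)+g_0$. Jensen's inequality gives $L|V|g_0\le Z$. By Lemma 6(c), the expected total change from decoys is at most $2\tau Z$.
- If $x$ is in block $i$, the weight of $y(x)$ also changes. By Lemma 6(b), outside an event of probability $\tau$, both of its weights are at most $e^{\langle w,v(w)\rangle}\le Z/L\le\tau Z$.

Bounding the distance by $1$ on the exceptional event, its average is at most $2\tau+\tau+\tau$. This proves the claim.

*Comparing the runs.* Couple the real and reference runs call by call, using a maximal coupling for each answer. The probability that they ever differ is at most the expected sum of the total variation distances along the reference run. That run is independent of $(\theta,\rho_i)$, so the claim bounds this expectation by $4q\tau$. Adding the success probability of the reference run finishes the proof. ∎

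**Proof of Theorem 4** Take an optimal $\pi$ in Proposition 3. For a small $\epsilon'\in(0,1)$, multiply $\pi(M,c)$ by $1-\epsilon'$ whenever $M_c>0$. Put $p_c=\sum_M\pi(M,c)$, so that
$$\sum_cc\,p_c\ge(1-\epsilon')H(\nu).$$
For $p_c>0$, let $\mu_c$ be the law of $M_c$ under $\pi(\cdot,c)/p_c$. If $\mu_c$ has mass on positive values, then (2) and the modification make its mean negative. Thus every $\mu_c$ is unfavorable.

Form the disjoint union of independent problems from Proposition 7, one for each $\mu_c$. Use a common $n$ and orthogonal feature coordinates. Part $c$ has probability $p_c$, its inputs admit only its own outputs, and distinct outputs within it have cost $c$. Costs between different parts play no role and can be set to $\max\mathcal C$. Give the remaining probability to an input with a single admissible output and zero features.

The concatenation of the secret weight vectors has profile $\nu$. To see this, draw $(M,c)$ according to $\pi$, and assign the unused mass of $\nu$ to the extra input. In part $c$, stochastic domination lets us couple the example so that $m_c\ge M_c$. All other margins are $+\infty$.

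A learner for the union gives a learner for part $c$ with no more calls, because the other parts can be simulated. Its average risk is therefore at least
$$\big(1-(4q+1)\tau\big)\sum_cc\,p_c ,$$
where $\tau$ is the largest of the values for the parts.

Let $K$ be the largest of their exponents. The union has size $O(n^K)$, so we can take $n=\Theta(s^{1/K})$. Then $\tau\le\exp(-\Omega(s^{1/(2K^2)}))$. With $\kappa=1/(3K^2)$ and $\epsilon'$ small, the average risk is at least $H(\nu)-\epsilon$ for large $s$. Some realization of the problem has risk at least the average. ∎

## 5 Alternative Margin Formulations

Let $\phi:\mathcal C\times\mathbb R\to[0,\infty)$ be nonincreasing in its second argument, and not necessarily convex. Define
$$L_\phi(w)=\mathbb E\max_{y'\in\mathcal Y(x):\ \triangle(y,y')>0}\phi\big(\triangle(y,y'),\langle w,\delta\Psi(y')\rangle\big),$$
where an empty maximum is $0$. Call $\phi$ *attainable* if, for each $\epsilon>0$, some learner with polynomially many calls in $s$ has risk at most $\inf_{\|w\|\le s}L_\phi(w)+\epsilon$ on all problems of size $s$.

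**Corollary 8** *The loss $\phi$ is attainable if and only if there are slopes $a_c\ge0$ such that $\phi(c,m)\ge(c-a_cm)_+$ for all $c\in\mathcal C$ and $m\in\mathbb R$.*

**Proof** Sufficiency is Proposition 2. For necessity, fix $c$ and a finitely supported $\mu$ with mean at most $0$. For the cost set $\{c\}$, Jensen's inequality gives $H(\mu)=c$. A vector with profile $\mu$ has $L_\phi(w)\le\mathbb E_\mu\phi(c,M)$, by monotonicity. Theorem 4 therefore forces $\mathbb E_\mu\phi(c,M)\ge c$.

Point masses give $\phi(c,m)\ge c$ for all $m\le0$. For $t,b>0$, the mean-zero distribution on $\{t,-b\}$ gives
$$\frac{c-\phi(c,t)}t\le\frac{\phi(c,-b)-c}b .$$
Let $a_c\ge0$ be the infimum of the right-hand side over $b>0$. Then $\phi(c,m)\ge c-a_cm$ for every $m$. ∎

Thus every attainable loss lies above a convex attainable loss. Hinges with different slopes are pointwise incomparable, so the rescaled hinges are exactly the minimal attainable losses. Slack and margin rescaling are both minimal. The squared hinge $c(1-m)_+^2$ is attainable but not minimal, because it lies above $c(1-2m)_+$. The ramp loss $c\min\{1,(1-m)_+\}$ is not attainable.

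The freedom to choose one slope per cost can matter a great deal. Let $\mathcal C=\{1,2\}$ and $0<p<1$. Let $\nu$ have mass $1-p$ at $(M_1,M_2)=(p,1)$ and mass $p$ at $(1,-1)$. The slopes $(1/p,2)$ show that $H(\nu)\le4p$. Both classical rescalings have $a_2\ge a_1$, however the weight vector is scaled. For them, the objective in (1) is at least
$$(1-p)(1-a_1p)+p(2+a_1)\ge1 .$$

## 6 Learning with Dynamic Programs

We now give the learner the decoder itself. A *dynamic program* for $x$ is an acyclic system of items and rules, with one item designated as the root. Each rule has a head item, at most two tail items and a feature vector. A *derivation* of an item consists of a rule with that head and a derivation of each tail. Its feature vector is the sum over its rules.

We require $\mathcal Y(x)$ to be the set of derivations of the root, and $\Psi(x,y)$ to be the feature vector of $y$. The program has size $s$ if it has at most $s$ rules and each derivation uses at most $s$ rules. Classification with taxonomies, label sequence learning and weighted context-free grammars, as formulated by Altun et al. (2007), all have this form. In this section the cost is 0-1, so each example has a single margin.

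**Theorem 9** *Fix $\gamma,b,\epsilon>0$. There is a learner that uses polynomially many examples and arithmetic operations in $s$, with the following guarantee. Consider a problem of size $s$ with 0-1 cost, given by explicit dynamic programs of size $s$. Suppose that some $w$ with $\|w\|\le s$ has margin at least $-b$ almost surely, and margin at least $\gamma$ with probability at least $1-\eta$. Then the risk is at most $\eta+\epsilon$. The degree of the polynomial depends on $\gamma$, $b$ and $\epsilon$.*

The term $\eta$ cannot be lowered. If an $\eta$ fraction of the examples have $s$ outputs with equal features, and the correct one is uniformly random, then every learner has risk at least $\eta(1-1/s)$. For a profile $\nu$ with 0-1 cost, the limit of efficient learning is therefore $\nu((-\infty,0])$ with dynamic programs, as against $H(\nu)$ with an oracle.

### 6.1 Pruning algorithm

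We replace the comparisons in the dynamic program by a learned nonlinear rule that compares a few derivations at a time. Updating where the correct derivation is lost follows Collins and Roark (2004) and Daumé and Marcu (2005). Polynomial features were used to approximate the binary 0-1 loss by Shalev-Shwartz et al. (2011) and Birnbaum and Shalev-Shwartz (2012). Here the polynomials must have constant degree, although the score differences grow with $s$. The next lemma, proved in Appendix B, provides them.

**Lemma 10** *For $j\ge1$, $\gamma,b>0$ and $\epsilon'\in(0,1)$ there are polynomials $Q_1,\dots,Q_j$ in $F\in\mathbb R^j$ that depend only on the differences $F_i-F_1$ and sum to $1$, such that:*

*(a) $Q_i(F)\ge-\epsilon'$ if $F_i\ge F_{i'}-b$ for all $i'$;*

*(b) $Q_i(F)\ge1-\epsilon'$ if $F_i\ge F_{i'}+\gamma$ for all $i'\ne i$.*

Assume $\epsilon<1$, and put $\epsilon'=\epsilon/3$ and $k=\lceil3/\epsilon\rceil$. Let $D$ bound the degrees of these polynomials for all $j\le k$.

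Consider a list $\Gamma$ of $j\le k$ derivations of one item, with feature vectors $\psi_1,\dots,\psi_j$. Let $z$ be the concatenation of the vectors $\psi_i-\psi_1$. Let $\Phi(\Gamma)$ be the concatenation of the tensor powers $z^{\otimes r}$ for $0\le r\le D$. The parameter $W$ contains a vector $W_{j,i}$ for each $i\le j\le k$. Define
$$p_i(\Gamma;W)=\frac1j+\Big\langle W_{j,i}-\frac1j\sum_{i'\le j}W_{j,i'},\ \Phi(\Gamma)\Big\rangle .$$
These numbers are affine in $W$ and sum to $1$. They may be negative.

**Algorithm 1** Prediction by pruning.

```
input: the dynamic program for x, parameters W
for each item I, in topological order do
   Γ(I) ← empty list
   for each rule with head I, and each choice of one member
         from the list of each of its tails do
      append the resulting derivation to Γ(I)
      while some member i has p_i(Γ(I); W) ≤ 1/k do
         delete the first such member
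output member i of Γ(root) with probability p_i(Γ(root); W)
```

A list with $k$ members always loses one, and a list with one member never does. Hence lists have at most $k$ members, and the root list is nonempty. At the end, its values $p_i$ are positive and sum to $1$, so the last line is well defined. The running time is polynomial in $s$.

### 6.2 Analysis

**Proof of Theorem 9** Run Algorithm 1 on an example $(x,y)$. We define a *critical list* $\Gamma$ with a distinguished member $i$.

- If $y$ belongs to the final root list, take that list and the member $y$.
- Otherwise, take a smallest subderivation of $y$ that is absent from the final list of its item. Its own subderivations are present in their lists, so it was appended and later deleted. Take the list just before the deletion, and this member.

In the first case, the probability of error is $1-p_i(\Gamma;W)$. In the second, $p_i(\Gamma;W)\le1/k$. In both cases,
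$$\Pr[\hat y\ne y]\le1-p_i(\Gamma;W)+1/k . \tag{4}$$

Substituting any other member of $\Gamma$ for the distinguished one inside $y$ gives an admissible output different from $y$. This has two consequences. First, all differences $\psi_{i'}-\psi_{i''}$ have norm at most $2s$, so $\|\Phi(\Gamma)\|\le s^{O(1)}$. Second, with $F_{i'}=\langle w,\psi_{i'}\rangle$, each difference $F_i-F_{i'}$ for $i'\ne i$ is at least the margin of $w$ on $(x,y)$.

Each $F_{i'}-F_1$ is a linear functional of $z$ with norm at most $s$. Expanding the polynomials of Lemma 10 therefore gives a parameter $W^*$ with $\|W^*\|\le s^{O(1)}$ and $p_i(\Gamma;W^*)=Q_i(F)$ for all lists. By that lemma, whichever $W$ produced the critical list,
$$1-p_i(\Gamma;W^*)\le\mathbf 1[\text{the margin of }w\text{ is below }\gamma]+\epsilon' . \tag{5}$$

Training starts from $W_1=0$. In round $t$, draw an example, run Algorithm 1 with $W_t$, and find the critical pair $(\Gamma_t,i_t)$. Apply the update of Lemma 1 with $g_t=\nabla_Wp_{i_t}(\Gamma_t;W)$, whose norm is at most $\|\Phi(\Gamma_t)\|$. Since $p_{i_t}$ is affine in $W$,
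$$\frac1T\sum_t\big[p_{i_t}(\Gamma_t;W^*)-p_{i_t}(\Gamma_t;W_t)\big]\le\frac{s^{O(1)}}{\sqrt T}.$$
Predict with $W_t$ for a uniformly random $t$. The parameter $W_t$ is independent of the $t$-th example, so (4) and (5) bound the risk by
$$\eta+\epsilon'+1/k+s^{O(1)}/\sqrt T .$$
This is at most $\eta+\epsilon$ for polynomially large $T$. ∎

## 7 Conclusions

For finitely many cost values, the rescaled hinge loss is the exact worst-case limit of efficient learning through an inference oracle. A better guarantee must use more about the problem than the oracle reveals. Dynamic programs supply enough to attain the margin error, for 0-1 cost and margins bounded below.

The lower bound is an oracle bound on specially constructed problems, and the exponents in Theorems 4 and 9 depend on the profile and the accuracy. We do not know whether Theorem 9 extends to the Hamming or $F_1$ cost. We also do not know whether the exact value $H(\nu)$ is the limit for decoders given as polynomial-time programs, under a standard complexity assumption.

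## A Proof of Lemma 5

Let $m_0<\dots<m_r$ be the atoms of $\mu$. Form $\mu'$ by moving a small positive mass from $m_0$ to $m_r$, and then shifting the whole distribution slightly to the right. If both changes are small enough, $\mu'$ has negative mean. Moreover,
$$\mu'((m_i,\infty))>\mu([m_i,\infty))\qquad\text{for }1\le i\le r .$$

Let $G$ be a standard normal variable. Choose a bounded step function $g\ge m_0$ such that $g(G)$ has law $\mu'$. Polynomials are dense in $L^2$ of the Gaussian measure, so there are polynomials $p_j\to\sqrt{g-m_0}$ in that space. Then $m_0+p_j(G)^2\to g(G)$ in $L^1$, and hence in distribution. By the portmanteau theorem for open sets, some $h=m_0+p_j^2$ satisfies
$$\mathbb E\,h(G)<0,\qquad\Pr[h(G)>m_i]>\mu([m_i,\infty))\quad\text{for }1\le i\le r .$$

The variables $Z_n$ converge to $G$ in distribution and in all moments. These strict inequalities therefore hold with $Z_n$ in place of $G$ for large $n$. Also, $\mathbb E\,h(Z_n)$ stays bounded away from zero, and $\mathbb E\,h(Z_n)^2$ stays bounded. Since $h\ge m_0$ everywhere, the tail inequalities give stochastic domination. ∎

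## B Proof of Lemma 10

Let $\sigma_i(F)=e^{\lambda F_i}/\sum_{i'}e^{\lambda F_{i'}}$. Choose $\lambda$ so large that $\sigma_i\ge1-\epsilon'/3$ under the hypothesis of (b). Write $S(F)=\max_iF_i-\min_iF_i$.

The region $S(F)\le5b$ is compact in the variables $F_i-F_1$. On this region, approximate $\sigma_1,\dots,\sigma_{j-1}$ within $\epsilon'/(3j)$ by polynomials $P_1,\dots,P_{j-1}$ in those variables. Put $P_j=1-\sum_{i<j}P_i$. Then $|P_i-\sigma_i|\le\epsilon'/3$ on the region, for every $i$.

For a large odd integer $E$, define
$$Q_i(F)=P_i(F)+\sum_{i'}\Big(\frac{F_i-F_{i'}}{2b}\Big)^{E}.$$
The added terms cancel when summed over $i$, so $\sum_iQ_i=1$.

Under either hypothesis of the lemma, $F_i\ge\max_{i'}F_{i'}-b$. Each added term in $Q_i$ is then at least $-2^{-E}$. Take $E$ large enough that $j2^{-E}\le\epsilon'/3$.

If $S(F)\le5b$, it follows that $Q_i\ge\sigma_i-2\epsilon'/3$. This gives both (a) and (b).

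If $S(F)>5b$, put $t=(S(F)-b)/(2b)>2$. One of the added terms is at least $t^E$. All differences are at most $3bt$ in absolute value, so $|P_i(F)|\le C't^{E'}$, with constants $C'$ and $E'$ independent of $E$. For large $E$ we have $t^E\ge C't^{E'}+2$ for all $t\ge2$. Hence $Q_i\ge2-\epsilon'/3\ge1$. ∎
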